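# The Exact Complexity of Reading Dependencies from the Minimal Undirected Independence Map of a Weakly Transitive Graphoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Peña et al. (2009) gave a criterion for reading dependencies from the minimal undirected independence map $G$ of a weakly transitive graphoid, and proved it complete relative to a set of derivation rules. They asked whether it is strongly complete, that is, whether it reads every dependence shared by all the weakly transitive graphoids with map $G$. We show that it does when the marginalized nodes are pairwise non-adjacent, but not in general. Our main result is that recognizing the shared dependencies is coNEXP-complete, with or without composition. Hence, unconditionally, no sound and strongly complete criterion runs in polynomial time or has polynomial-size certificates. For graphoids without weak transitivity, in contrast, we give a simple criterion that is sound and strongly complete. Along the way, we prove a theorem for adding variables to a weakly transitive compositional graphoid.

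**Keywords:** graphical models, graphoids, weak transitivity, gaussoids, computational complexity

## 1. Introduction

The minimal undirected independence (MUI) map $G$ of a graphoid carries two kinds of information: its missing edges yield independencies, and its edges yield dependencies. Bouckaert (1995) gave a criterion for reading the latter. Peña et al. (2009) gave a stronger one, called *con*, for graphoids that satisfy weak transitivity (WT graphoids). Their main theorem says that *con* reads exactly the dependencies obtainable from the edges and separations of $G$ by contrapositive forms of the WT graphoid properties.

That theorem measures *con* against one way of deriving dependencies. Its authors left open whether *con* reads every dependence shared by all the WT graphoids with MUI map $G$. They expected not, and gave a counterexample under the extra assumption of composition. They also raised the corresponding question for plain graphoids.

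This paper answers both questions and determines the cost of reading all the shared dependencies.

- The completeness of *con* holds in the strong sense for sets of any size, provided that the marginalized nodes are pairwise non-adjacent (Corollary 5). One edge between marginalized nodes can destroy it (Example 1).
- For plain graphoids, a simple criterion reads exactly the shared dependencies (Corollary 6).
- For WT graphoids, recognizing the shared dependencies is coNEXP-complete (Theorem 11). The same holds if composition is assumed.

Later criteria of the same kind, such as that of Peña (2013) for covariance graphs, are again complete relative to derivation rules. Hardness results are known for implication between lists of statements about probability distributions. That problem is undecidable for discrete distributions (Li, 2023), coNEXP-hard for binary ones (Makowski, 2024), and complete for the universal theory of the reals for Gaussians (Boege, 2022). These results do not apply to our problem, where the input is one graph and one statement, and only the WT graphoid properties are available.

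Section 2 fixes the terminology. Section 3 proves the extension theorem, and Section 4 derives the completeness results from it. Sections 5 and 6 prepare the main theorem, which is proven in Section 7. Section 8 discusses its scope.

## 2. Preliminaries

Lower-case letters denote elements of a finite set $U$, and upper-case letters denote sets. Juxtaposition denotes union and takes precedence over set difference. An independence model is a set of statements $X\perp Y|Z$ with $X,Y,Z\subseteq U$ disjoint. Statements with an empty side always hold. We consider the following properties.

- Symmetry: $X\perp Y|Z\Rightarrow Y\perp X|Z$.
- Decomposition: $X\perp YW|Z\Rightarrow X\perp Y|Z$.
- Weak union: $X\perp YW|Z\Rightarrow X\perp Y|ZW$.
- Contraction: $X\perp Y|ZW\wedge X\perp W|Z\Rightarrow X\perp YW|Z$.
- Intersection: $X\perp Y|ZW\wedge X\perp W|ZY\Rightarrow X\perp YW|Z$.
- Weak transitivity: $X\perp Y|Z\wedge X\perp Y|Zv\Rightarrow X\perp v|Z\vee v\perp Y|Z$.
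- Composition: $X\perp Y|Z\wedge X\perp W|Z\Rightarrow X\perp YW|Z$.

A *graphoid* satisfies the first five, a *WT graphoid* the first six, and a *WTC graphoid* all seven. Two nodes $i,j$ are adjacent in the MUI map $G$ of a graphoid iff $i\not\perp j|U\setminus ij$, and separation in $G$ implies independence (Pearl, 1988). We write $G[S]$ for the subgraph induced by $S$.

Given $X,Y,Z$, the nodes in $R=U\setminus XYZ$ are *marginalized*. A path between $x\in X$ and $y\in Y$ is *open* if its inner nodes lie in $R$. The statement $con(X,Y|Z)$ holds if some $x\in X$ and $y\in Y$ are joined by exactly one open path. It implies $X\not\perp Y|Z$ in every WT graphoid with MUI map $G$ (Peña et al., 2009, Theorem 5).

**Definition 1** *Given $G$, a dependence is* shared *by a class of graphoids if it holds in every member of the class with MUI map $G$. A criterion is* sound *if it reads only shared dependencies, and* strongly complete *if it reads all of them.*

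The *dual* of a model $M$ contains $X\perp Y|Z$ iff $M$ contains $X\perp Y|U\setminus XYZ$ (Matúš, 1992). Duality preserves symmetry and contraction, exchanges decomposition with weak union, and exchanges intersection with composition. Given the first four properties, it also preserves weak transitivity, whose conclusion can then be strengthened to $X\perp Yv|Z\vee Xv\perp Y|Z$.

Thus the dual of a WT graphoid has all the properties above except perhaps intersection. In the dual, $i\perp j|\emptyset$ holds iff $i,j$ are non-adjacent in the original MUI map. Call three truth values *balanced* if the number of true ones is not two. By weak transitivity, composition and contraction, the following are balanced in the dual of a WT graphoid:

$$i\perp j|S,\qquad i\perp j|Sk,\qquad (i\perp k|S\ \vee\ j\perp k|S).\tag{1}$$

We build WTC graphoids from the gaussoids of Lněnička and Matúš (2007), in the language of Boege and Kahle (2020). A *square* is a symbol $\langle ij|S\rangle=\langle ji|S\rangle$ with distinct *ends* $i,j\notin S$. The *cube* with *directions* $i,j,k$ and *base* $S$ consists of $\langle ij|S\rangle$, $\langle ij|Sk\rangle$ and the four other squares obtained by permuting $i,j,k$. Its four squares with end $i$ form the *belt* of $i$. A set $N$ of squares is a *gaussoid* if any two distinct members of $N$ in a common cube lie in a belt of that cube contained in $N$.

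For a gaussoid $N$ and $i\notin S$, put $\delta_i(S)=\{j\ne i:\langle ij|S\setminus j\rangle\in N\}$. The belt condition, applied to one element at a time, gives

$$\delta_i(S')=\delta_i(S)\quad\text{if $S$ and $S'$ differ only in elements of }\delta_i(S).\tag{2}$$

Declare $X\perp Y|Z$ when $\langle xy|Z\rangle\in N$ for all $x\in X$ and $y\in Y$. This is a WTC graphoid (see also Sadeghi, 2017). Indeed, symmetry, decomposition and composition are immediate, and (2) gives weak union, contraction and intersection. The belt condition makes (1) balanced, which gives weak transitivity. We identify $N$ with this model.

## 3. Extending Weak Transitivity Graphoids

This section shows that new variables can be added to a gaussoid by checking them two at a time. The closed sets below play the role of the linear subclasses in the extension theory of matroids (Crapo, 1965).

Let $N$ be a gaussoid over $V$. An *arc* is a pair $(j|S)$ with $S\subseteq V$ and $j\in V\setminus S$. The arcs of $\langle ij|S\rangle$ are $(i|S)$, $(i|Sj)$, $(j|S)$ and $(j|Si)$. A set $F$ of arcs is *closed* if every square satisfies the following.

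- If the square is in $N$, then $F$ contains both or neither of its first two arcs, and both or neither of its last two.
- If the square is not in $N$, then $F$ contains at most one of its arcs or all four.

Intersections of closed sets are closed.

Let $P$ be a set of new variables. Suppose that each $p\in P$ is given a closed set $F_p$. Suppose also that each unordered pair of distinct $p,q\in P$ is given a family $\Phi_{pq}$ of subsets of $V$ such that

$$S\in\Phi_{pq},\qquad Sj\in\Phi_{pq},\qquad (j|S)\in F_p\cup F_q\tag{3}$$

are balanced for every arc $(j|S)$. For $C\subseteq V$, $i,j\in V\setminus C$ and $p,q\in P$, call a pair *null at $C$* in the following cases: $ij$ if $\langle ij|C\rangle\in N$, $pj$ if $(j|C)\in F_p$, and $pq$ if $C\in\Phi_{pq}$.

**Theorem 2** *Let $N'$ consist of the squares $\langle ab|CT\rangle$, with $C\subseteq V$ and $T\subseteq P$, such that $abT$ splits into a side containing $a$ and a side containing $b$ with every pair across the split null at $C$. Then $N'$ is a gaussoid over $VP$.*

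**Proof** Fix a cube with directions $a,b,c$ and base $CT$. "Null" will mean null at $C$. Let $e$ be a direction, and let $p,q$ be any distinct elements of $abcT\setminus e$. If $e\in V$, call $pq$ *$e$-null* when it is null at $Ce$. If $e\in P$, call $pq$ $e$-null when it is null and at least one of $pe,qe$ is null. We use two facts.

(i) The statements "$pq$ is null", "$pq$ is $e$-null" and "$pe$ or $qe$ is null" are balanced.

For $e\in P$ this is immediate. For $e\in V$ it follows from (1), closedness or (3), according as none, one or both of $p,q$ lie in $P$.

(ii) If $e,e'$ are directions, $pe$ is $e'$-null and $pe'$ is $e$-null, then both pairs are null.

If $e$ or $e'$ lies in $P$, then one pair is null by definition and the other by (i). Otherwise, use the belt condition if $p\in V$ and closedness if $p\in P$.

Next, $\langle ab|CTc\rangle\in N'$ iff $abT$ has a split separating $a$ from $b$ whose cross pairs are $c$-null. For $c\in V$ this is the definition. For $c\in P$, note that every cross pair has a member null with $c$ iff one whole side is null with $c$, in which case $c$ can join the other side.

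Call $a$ *detached* if there is a set $L$ with $a\in L\subseteq aT$ such that all pairs between $L$ and $abcT\setminus L$ are null. By (i), the belt of a detached direction lies in $N'$. It thus suffices to show that two distinct squares of $N'$ in the cube have a detached common end. Choose a split for each of them, in the form just described.

Suppose that their ends are $ab$ and $ac$. Let $L$ be the intersection of the two sides containing $a$, and let $p\in L$. Then $pb$ is null or $c$-null, and $pc$ is null or $b$-null. By (i) and (ii), both are null. Any $q\in T\setminus L$ is separated from $p$ by one of the splits, so $pq$ is null, $b$-null or $c$-null. By (i), it is null. Hence $a$ is detached.

Suppose that both squares have ends $ab$. Let $L$ and $L'$ be the intersections of the sides containing $a$ and $b$, respectively. Every pair between $L$ and $L'$ is both null and $c$-null. By (i), one of these sets, say $L$, is entirely null with $c$. Every pair between $L$ and $abT\setminus L$ is null or $c$-null, and hence null by (i). Again, $a$ is detached. ■

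We will need one general family of closed sets.

**Lemma 3** *For $l\in V$, the set $F^l=\{(j|S):l\notin jS\setminus\delta_j(S)\}$ is closed.*

**Proof** If $\langle ij|S\rangle\in N$, then (2) gives $jS\setminus\delta_j(S)=jSi\setminus\delta_j(Si)$, and likewise with $i,j$ exchanged. Now let $\langle ij|S\rangle\notin N$. If $l\notin ijS$, all four arcs are in $F^l$. If $l=i$, only $(j|S)$ is, and the case $l=j$ is symmetric.

If $l\in S$, the four arcs correspond to the four squares in the belt of $l$ in the cube with directions $i,j,l$ and base $S\setminus l$. An arc is in $F^l$ iff its square is in $N$. The other two belts contain $\langle ij|S\rangle\notin N$. So if two of the four squares are in $N$, all are. ■

## 4. Reading Dependencies

We first show that *con* is not strongly complete. The example is modelled on Example 4 of Peña et al. (2009), but the argument avoids composition.

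**Example 1** *Let $G$ consist of a triangle $x,i,j$ and two further edges $iy$ and $jy'$. Then $con(x,yy'|\emptyset)$ fails. Suppose that a WT graphoid with MUI map $G$ contains $x\perp yy'|\emptyset$. Then $x\perp y|y'$, and separation gives $x\perp y|y'i$. Since $con(i,y|y')$ holds, weak transitivity yields $x\perp i|y'$. Contraction gives $x\perp iy'|\emptyset$, so $x\perp y'|i$. This contradicts $con(x,y'|i)$. Hence $x\not\perp yy'|\emptyset$ is shared.*

In the example, all the open paths from $x$ to $y$ pass through one node. The next theorem shows that every shared dependence needs a bottleneck.

**Theorem 4** *Suppose that each $x\in X$ and $y\in Y$ are joined either by no open path, or by two distinct open paths with no common inner node. Then some WTC graphoid with MUI map $G$ contains $X\perp Y|Z$.*

**Proof** Let $N$ consist of the squares $\langle ij|S\rangle$ over $R$ such that $i,j$ lie in different components of $G[ijS]$. It is a gaussoid by Theorem 2, applied with $V=\emptyset$, $P=R$ and the non-adjacent pairs null.

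We now extend $N$ by $P=XYZ$. Let $(j|S)\in F_p$ iff the component of $j$ in $G[jS]$ contains no neighbor of $p$. If $\langle ij|S\rangle\in N$, adding $i$ does not change this component. Otherwise, the common component of $i,j$ in $G[ijS]$ is the union of their components in $G[iS]$ and $G[jS]$. Hence $F_p$ is closed.

Fix $p,q\in P$. Let $\kappa(S)$ be the union of the components of $G[S]$ that contain both a neighbor of $p$ and a neighbor of $q$. Put $S\in\Phi_{pq}$ iff one of the following holds:

- $p,q$ are non-adjacent and $\kappa(S)=\emptyset$;
- one of $p,q$ is in $X$, the other is in $Y$, and $\kappa(S)=\kappa(R)$.

If $(j|S)\in F_p\cup F_q$, then $\kappa(Sj)=\kappa(S)$ and (3) is balanced. Otherwise $j\in\kappa(Sj)$, and we must exclude that both $S$ and $Sj$ are in $\Phi_{pq}$. That would require $Sj$ to satisfy the second condition and $S$ the first. Then $\kappa(R)\ne\emptyset$, so open paths between $p$ and $q$ exist. Their inner nodes lie in $\kappa(R)\subseteq Sj$ but not all in $S$. So they all pass through $j$, contrary to the hypothesis.

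Theorem 2 now gives a gaussoid $N'$ with $X\perp Y|R$. Adjacent $x\in X$ and $y\in Y$ have $\kappa(R)\neq\emptyset$ by hypothesis. It follows that $\langle ab|\emptyset\rangle\in N'$ iff $a,b$ are non-adjacent. The dual of $N'$ is the desired model. ■

**Corollary 5** *Suppose that $G[U\setminus XYZ]$ has no edges. Then $X\not\perp Y|Z$ is shared by the WT graphoids iff it is shared by the WTC graphoids iff $con(X,Y|Z)$ holds.*

**Proof** Open paths have at most one inner node, so distinct open paths with the same ends have no common inner node. If *con* fails, Theorem 4 applies. If it holds, the dependence is shared by soundness. ■

**Corollary 6** *The dependence $X\not\perp Y|Z$ is shared by all the graphoids iff some edge $xy$, with $x\in X$ and $y\in Y$, is the only open path between $x$ and $y$.*

**Proof** Sufficiency is the base case in the proof of Theorem 5 of Peña et al. (2009). We recall the argument. Put $Z'=XYZ\setminus xy$, and delete $Z'$ and the edge $xy$. Let $A$ be the component of $x$, and let $B\ni y$ be the remaining nodes. If $X\perp Y|Z$, then $x\perp y|Z'$. Contraction with the separations $A\setminus x\perp y|xZ'$ and $A\perp B\setminus y|yZ'$ gives $A\perp B|Z'$. Then $x\perp y|U\setminus xy$, a contradiction.

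Suppose that there is no such edge. For each edge $e$ of $G$, let $G_e$ be the graph over $U$ consisting of $e$ and, if $e$ joins $X$ to $Y$, a second open path between its ends. Theorem 4 gives a graphoid with MUI map $G_e$ that contains $X\perp Y|Z$. The intersection of these graphoids is a graphoid containing the statement. Its MUI map is the union of the $G_e$, which is $G$. ■

## 5. Encoding Many Statements in One

We now start the proof of the main theorem. This section shows that a graph and one independence can enforce a whole list of statements.

A *requirement* over $V$ is a triple $(k,B,K)$ with $k$, $B$ and $K$ disjoint. We always write $A=BK$ and $D=kK$. A model *meets* the requirement if

- (R1) $k\perp j|S$ whenever $j\in B$ and $K\subseteq S\subseteq A\setminus j$;
- (R2) $k\not\perp i|S\setminus i$ whenever $i\in K\subseteq S\subseteq A$.

A gaussoid $N$ over $V$ *isolates* the requirement if it satisfies (R1) and

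- (R3) whenever $\langle ij|S\rangle\in N$ and $i\in D\subseteq ijS$, we have $j\in B$ and $S\setminus A\subseteq\delta_j(S)$.

Given a graph $G_0$ over $V$ and a list of requirements, form $G$ by adding two cliques $X$ and $Y$ to $G_0$. The clique $Y$ has a node $y_l$ for each $l\in V$, whose only neighbor in $V$ is $l$. The clique $X$ has a node $x$ for each requirement. Its neighbors outside $X$ are the nodes of $V\setminus A$ and the $y_l$ with $l\in D$.

**Theorem 7** *(a) If a WT graphoid with MUI map $G$ contains $X\perp Y|\emptyset$, then its dual meets all the requirements.*

*(b) Suppose that a gaussoid $N$ over $V$ isolates all the requirements, and that $\langle ij|\emptyset\rangle\in N$ iff $i,j$ are non-adjacent in $G_0$. Then some WTC graphoid with MUI map $G$ contains $X\perp Y|\emptyset$.*

**Proof** (a) We work in the dual, where $X\perp Y|V$. By composition, each node is marginally independent of the set of its non-neighbors. Fix a requirement and its node $x$.

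We prove $x\perp YL|V\setminus L$ for $L\subseteq V\setminus D$ by induction, in the manner of zero forcing (AIM Work Group, 2008). It holds for $L=\emptyset$. Suppose that it holds for $L$, let $l\in V\setminus DL$, and put $S=V\setminus Ll$. Then $x\perp y_l|Sl$. Also $y_l\perp xS|\emptyset$, so $x\perp y_l|S$. We cannot have $y_l\perp l|S$, because contraction would give $y_l\perp l|\emptyset$. So (1) gives $x\perp l|S$, and contraction completes the step. In particular,

$$x\perp Y(V\setminus D)\,|\,D.\tag{4}$$

Next,

$$x\not\perp l\,|\,S\setminus l\qquad\text{whenever } l\in D\subseteq S\subseteq V.\tag{5}$$

Indeed, (4) gives $x\perp y_l|S$. If (5) failed, contraction would give $x\perp y_l|S\setminus l$. Since $y_l\perp S\setminus l\,|\,\emptyset$, this implies $x\perp y_l|\emptyset$, although $x$ and $y_l$ are adjacent.

Note that $x\perp A|\emptyset$. For $j,S$ as in (R1), we thus have $x\perp j|S$. We also have $x\perp j|Sk$ by (4) and $x\not\perp k|S$ by (5). Hence $j\perp k|S$ by (1). For $i,S$ as in (R2), we have $x\perp i|S\setminus i$. If $k\perp i|S\setminus i$, then (1) gives $x\perp i|Sk\setminus i$, contradicting (5).

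(b) We extend $N$ by $P=XY$. Put $F_{y_l}=F^l$. For the node $x$ of a requirement, put

$$F=\bigcap_{l\in V\setminus A}F^l=\{(j|S):j\in A,\ S\setminus A\subseteq\delta_j(S)\},\qquad F_x=F\cup\{(j|S):D\subseteq S\}.$$

The set $F$ is closed by Lemma 3. Moreover,

$$\text{an arc $(i|S)$ with $i\in D\subseteq iS$ lies neither in $F_x$ nor in any $F^l$ with $l\in D$.}\tag{6}$$

For $F^i$ this holds by definition. For the other $l\in D$, (R3) gives $\langle il|S\setminus l\rangle\notin N$. For $F_x$, use $F\subseteq F^k$ and $D\not\subseteq S$.

We check that $F_x$ is closed at a square $\langle ij|S\rangle$. If $D\subseteq S$, all four arcs are in $F_x$. If neither $iS$ nor $jS$ contains $D$, then $F_x$ agrees with $F$ on them. So assume that $i\in D\subseteq iS$. Then $(j|Si)\in F_x$, while $(i|S),(i|Sj)\notin F_x$ by (6). It suffices to show that $(j|S)\in F$ iff $\langle ij|S\rangle\in N$.

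The "if" part is (R3). Conversely, let $(j|S)\in F$ and $S_0=S\cap A$. Then $j\in A\setminus D=B$, and $\delta_j(S)=\delta_j(S_0)$ by (2). We need $i\in\delta_j(S_0)$. If $i=k$, this is (R1). If $i\in K$, then $k\in S\setminus A$, so $\langle jk|S_0\rangle\in N$. Also $\langle jk|S_0i\rangle\in N$ by (R1), and $\langle ik|S_0\rangle\notin N$ by (R3). So (1) gives $\langle ij|S_0\rangle\in N$.

Let $\Phi_{pq}$ be empty for pairs within $X$ or within $Y$, so that (3) is trivially balanced. For the other pairs, put

$$\Phi_{xy_l}=\begin{cases}\{S:D\subseteq S\}&\text{if } l\in D,\\ \{S:l\notin S\text{ or }(l|S\setminus l)\in F_x\}&\text{if } l\notin D.\end{cases}$$

Consider (3) for an arc $(j|S)$, first with $l\in D$. If $D\subseteq S$, all three terms are true. If $D\not\subseteq Sj$, the first two are false. Otherwise only the second is true, by (6).

Now let $l\notin D$. If $l\notin Sj$, all three terms are true. If $l=j$, the first is true, and the other two both say $(l|S)\in F_x$. If $l\in S$, put $S_1=S\setminus l$. The terms are

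$$(l|S_1)\in F_x,\qquad (l|S_1j)\in F_x,\qquad \big((j|S_1l)\in F_x\ \vee\ \langle jl|S_1\rangle\in N\big),$$

and they are balanced because $F_x$ is closed.

Theorem 2 gives a gaussoid $N'$. By the definitions above, the pairs null at $\emptyset$ are exactly the non-edges of $G$. Every $\Phi_{xy_l}$ contains $V$, so $X\perp Y|V$ in $N'$. The dual of $N'$ is the desired model. ■

## 6. Encoding Boolean Formulas

A *dependency quantified Boolean formula* (DQBF) consists of universal variables $\alpha_1,\dots,\alpha_n$, existential variables, and a propositional formula. Each existential variable may depend only on a specified set of universal variables. The DQBF is true if functions respecting these sets can be assigned to the existential variables so that the formula always holds. Deciding truth is NEXP-complete (Peterson et al., 2001). By adding existential variables for subformulas, we may assume that the formula is a conjunction of clauses with three literals.

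We restate this problem in terms of balanced triples. A *gate system* consists of a set $W$ of *bits*, a set of *signals* $s$ with initial values $\iota(s)\in\{0,1\}$, and a set of *gates* $(m;s_1,s_2,s_3,s_4)$ with $m\in W$. A *solution* assigns to each signal a Boolean function $f_s$ on the subsets of $W$, with $f_s(\emptyset)=\iota(s)$, such that

$$f_{s_1}(C),\qquad f_{s_2}(Cm),\qquad f_{s_3}(C)\vee f_{s_4}(C)$$

are balanced for each gate and each $C\subseteq W\setminus m$. A solution is *sparse* if no $f_s$ is true on two sets that differ in exactly one bit.

**Lemma 8** *From a DQBF one can compute in polynomial time a gate system that has a sparse solution if the DQBF is true, and no solution if it is false.*

**Proof** We first ignore sparsity. The bits are $w_1,\dots,w_n,z,o$. The signals are $\mathbf 0$, $\mathbf 1$, $\omega$, the literals and the clauses. Only $\mathbf 1$ has initial value 1. The gates are:

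1. $(m;\mathbf 1,\mathbf 1,\mathbf 1,\mathbf 1)$ and $(m;\mathbf 1,\mathbf 0,\mathbf 0,\mathbf 0)$ for all bits $m$, and $(o;\mathbf 1,\omega,\mathbf 1,\mathbf 1)$;
2. $(z;\mathbf 1,s,s,s)$ for all signals $s$, and $(w_i;\mathbf 1,\ell,\ell,\ell)$ for both literals $\ell$ of each existential variable that may not depend on $\alpha_i$;
3. $(w_i;\alpha_i,\mathbf 1,\mathbf 0,\mathbf 0)$ and $(w_i;\mathbf 1,\neg\alpha_i,\mathbf 0,\mathbf 0)$ for all $i$, and $(z;\beta,\neg\beta,\mathbf 0,\mathbf 0)$ for all existential $\beta$;
4. $(z;\mathbf 1,c,\ell_1,\ell_2)$ and $(z;\mathbf 1,\omega,c,\ell_3)$ for each clause $c=\ell_1\vee\ell_2\vee\ell_3$.

A set $C$ encodes the assignment in which $\alpha_i$ is true iff $w_i\in C$. Suppose that the DQBF is true. Put $f_{\mathbf 1}\equiv1$ and $f_{\mathbf 0}\equiv0$, and let the other functions vanish when $o\notin C$. When $o\in C$, let $f_\omega(C)=1$, let $f_\ell(C)$ be the value of $\ell$, and let $f_c=f_{\ell_1}\vee f_{\ell_2}$. This satisfies every gate.

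Conversely, take any solution. Group 1 forces $f_{\mathbf 1}\equiv1$ and $f_{\mathbf 0}\equiv0$ by induction on $|C|$, and $f_\omega(C)=1$ when $o\in C$. Group 2 then says that the functions concerned ignore the indicated bit. For $o\in C\subseteq W\setminus z$, give each existential $\beta$ the value $f_\beta(C)$. This respects the dependency sets. By group 4, each clause has a literal with $f_\ell(C)=1$. By group 3, that literal is true.

To obtain sparsity, replace each signal $s$ by $s^0$ and $s^1$, with initial values $\iota(s)$ and 0. Replace each gate by the two gates $(m;s_1^e,s_2^{1-e},s_3^e,s_4^e)$, $e=0,1$. An old solution gives a sparse new one, in which $f_{s^e}$ agrees with $f_s$ on sets whose size has parity $e$ and vanishes elsewhere. A new solution gives an old one by $f_s(C)=f_{s^e}(C)$, where $e$ is the parity of $|C|$. ■

## 7. The Complexity of Reading Dependencies

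We now translate a gate system into requirements. The value $f_s(C)$ will be represented by an independence $u_s\perp v_s|C$. Chains of statements will carry such values to the gates, where (1) enforces the gate condition. These chains have the form used by Sullivant (2009) to rule out a finite axiomatization of Gaussian independence.

Fix a gate system in which every signal occurs in a gate. Let $V$ consist of the bits and of the following *controls*, each of which has a depth. A signal $s$ has controls $u_s$ and $v_s$, of depths 0 and 1. A gate $(m;s_1,s_2,s_3,s_4)$ has its own controls $a$ and $b$, of depths 5 and 6. It also has four paths called *wires*. With $s=s_r$, wire $r$ is

$$\begin{array}{ll}u_s,v_s,c_2,c_3,c_4,a,b&\text{for } r=1,2,\\ u_s,v_s,c_2,c_3,c_4,a,m&\text{for } r=3,\\ u_s,v_s,c_2,c_3,c_4,c_5,b,m&\text{for } r=4.\end{array}$$

Each $c_h$ is a control of depth $h$ that belongs to this wire only. The *range* of wire 2 consists of the sets $C\subseteq W$ with $m\in C$. The range of the other wires consists of those with $m\notin C$. Let $I_s$ and $J_s$ be the sets of controls of depths 2 and 3 on the wires starting at $u_s$. Let $H$ be the graph over $V$ formed by the wires and all the edges between $I_s$ and $J_s$, for each $s$.

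A *block* $\rho=(u,I,J)$ has a *tail* $u$, a middle set $I$, a set $J$ of *heads*, a range, and a set $W'$ of free bits. There are two kinds.

- The *signal blocks* are $(u_s,v_s,I_s)$ and $(v_s,I_s,J_s)$. Their range consists of all subsets of $W$, and $W'=W$.
- The *wire blocks* are the triples $(u,v,k)$ of consecutive nodes of a wire with $u$ of depth at least 2. They have the range of the wire, and $W'=W\setminus m$.

The edges of a block are those between $u$ and $I$ and those between $I$ and $J$. Put $B=IW'$. Put $K=um$ for the wire blocks of a wire 2, and $K=u$ otherwise. Our requirements are the triples $(k,B,K)$, for all blocks and all their heads $k$.

The following facts can be read off the list of wires.

- (H1) Distinct blocks have distinct tails. If $u$ has depth $h$, then the nodes of $I$ have depth $h+1$ and the controls in $J$ have depth $h+2$.
- (H2) In $H$, the tail $u$ has no neighbor in $JW$, and a neighbor of $u$ outside $I$ has no neighbor in $IJW$.
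- (H3) The only edges of $H$ inside $JB$ are those between $I$ and $J$.

Given a solution, we *mark* some edges of $H$ at each $C\subseteq W$. An edge of a signal block of $s$ is marked at $C$ iff $f_s(C)=1$. An edge $c_3c_4$ or $c_4c_5$ of a wire starting at $u_s$ is marked at $C$ iff $C$ is in the range of the wire and $f_s(C)=1$.

The remaining edges meet $a$ or $b$ of some gate. For $m\notin C$, put $t_2=f_{s_2}(Cm)$ and $t_r=f_{s_r}(C)$ for $r=1,3,4$. These edges are marked as in Table 1. The gate condition gives $t_1\wedge t_3=t_2\wedge t_3$.

| Edge | Marked at $C$ | Marked at $Cm$ |
|---|---|---|
| $am$ | $t_3$ | never |
| $bm$ | $t_4$ | never |
| $ab$ | $t_1$ | $t_2$ |
| $c_4a$ on wire 1 | $t_1$ | $t_1\wedge t_3$ |
| $c_4a$ on wire 2 | $t_1\wedge t_3$ | $t_2$ |
| $c_4a$ on wire 3 | $t_3$ | $t_3$ |
| $c_5b$ on wire 4 | $t_4$ | $t_4$ |

Table 1: The marks at a gate, for $m\notin C$.

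The marks at $\emptyset$ involve only initial values, so they are defined whether or not a solution exists. Let $G_0$ be the graph over $V$ whose non-edges are exactly the edges marked at $\emptyset$. Let $G$, $X$ and $Y$ be obtained from $G_0$ and the requirements as in Section 5. The whole construction takes polynomial time.

**Lemma 9** *If a WT graphoid with MUI map $G$ contains $X\perp Y|\emptyset$, then the gate system has a solution.*

**Proof** By Theorem 7(a), the dual meets the requirements. Let $f_s(C)=1$ iff $u_s\perp v_s|C$ in the dual. The initial values are correct by the choice of $G_0$.

Let $u,v,k$ be consecutive nodes of a wire, and let $C$ be in its range. Then $v\perp k|uC$ by (R1) and $u\not\perp k|C$ by (R2). By (1), $u\perp v|C$ iff $v\perp k|C$. Following the four wires of a gate, we find that $t_1,t_2,t_3,t_4$ are the truth values of $a\perp b|C$, $a\perp b|Cm$, $a\perp m|C$ and $b\perp m|C$. The gate condition is now (1). ■

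For the converse we must exhibit a whole model. As in Boege and Kahle (2020), we rely on keeping unrelated squares out of common cubes.

**Lemma 10** *If the gate system has a sparse solution, then some WTC graphoid with MUI map $G$ contains $X\perp Y|\emptyset$.*

**Proof** We construct a gaussoid $N$ as required by Theorem 7(b).

*Step 1: the marks.* They have three properties.

- (M1) At a set $C$ in the range of a block, all of its edges are marked or none is. For a block $(u,v,m)$ whose head is a bit, $uv$ is marked at $Cm$ iff it is marked at $C$.
- (M2) For distinct controls $p,q$ and a bit $w\notin C$, the statements "$pq$ is marked at $C$", "$pq$ is marked at $Cw$" and "$pw$ or $qw$ is marked at $C$" are balanced.
- (M3) Let $C$ be outside the range of a wire block $(u,v,k)$. Suppose that $uv$ is marked at $C$, and that $k=m$ or $vk$ is marked at $C$. Then $vm$ is marked at $C\setminus m$.

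Property (M1) is immediate from the definition. If $pq$ is in Table 1 and $w=m$, then (M2) follows from the table and the gate condition. For every other choice with $pq$ in $H$, the third statement is false, and sparsity prevents the first two from both being true. If $pq$ is not in $H$, the first two are false. For (M3), note that $c_3c_4$ and $c_4c_5$ are never marked outside their range. So the block is the last one of its wire, and the claim follows from the table.

*Step 2: the model.* Apply Theorem 2 to the empty gaussoid over $W$, with the controls as new variables and the marked edges as null pairs. Condition (3) is (M2). Each $F_p$ is empty or has the form $\{(m|C):f_s(C)=1\}$. By sparsity it contains at most one arc of any square, so it is closed. Call the resulting gaussoid $E$.

If $\langle ij|CT\rangle\in E$, where $C$ consists of bits and $T$ of controls, then $ij$ is marked at $C$. Moreover, each node of $T$ is joined to $i$ or $j$ by an edge marked at $C$.

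For each block $\rho$, put

$$\Sigma_\rho=\{\langle kj|S\rangle:k\in J,\ j\in B,\ K\subseteq S\subseteq KJB\}.$$

The bits of such an $S$ form a set in the range of $\rho$. If a cube contains two squares of $\Sigma_\rho$, all its directions lie in $JB$, and it meets $\Sigma_\rho$ in a belt. So $\Sigma_\rho$ is a gaussoid.

Let $N=E\cup\bigcup_\rho\Sigma_\rho$. It satisfies (R1), and its squares with empty conditioning set are the non-edges of $G_0$.

*Step 3: squares of different blocks lie in no common cube.* Suppose that $\sigma=\langle kj|S\rangle\in\Sigma_\rho$ and $\sigma'\in\Sigma_{\rho'}$ do, where the tail $u$ of $\rho$ is no deeper than the tail $u'$ of $\rho'$. By (H1), $u$ does not occur in $\sigma'$. Since $u\in S$, it must be the third direction of the cube, and $\sigma'=\langle kj|S\setminus u\rangle$. Hence $u'\in IJ$.

One end of $\sigma'$ is a head of $\rho'$. If it were a control, it would be at least three levels deeper than $u$, and so could not occur in $\sigma$. Thus it is a bit $m$, and $\rho'$ is the last block of a wire 3 or 4. Its tail $u'$ has depth at least 4 and belongs to this wire only, so $\rho$ is an earlier wire block of the same wire. But then $m$ does not occur in $\sigma$, a contradiction.

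*Step 4: if $\sigma\in\Sigma_\rho$ and $\tau\in E\setminus\Sigma_\rho$ lie in a common cube, then $\sigma\in E$.* Let $\sigma$ have ends $k\in J$ and $j\in B$, and let $d$ be the third direction. Let $C$ and $C'$ be the sets of bits in the conditioning sets of $\sigma$ and $\tau$. The ends of $\tau$ are adjacent in $H$. So $d\notin JB$, for otherwise (H3) would give $\tau\in\Sigma_\rho$.

We claim that $j\in I$, that $j$ is an end of $\tau$, and that $uj$ or $jk$ is marked at $C'$. If $d=u$, the ends of $\tau$ are $uj$ or $jk$ by (H2), and the claim follows from (H2) and (H3). If $d\ne u$, then $u$ is in the conditioning set of $\tau$, so $ue$ is marked at $C'$ for an end $e$ of $\tau$. If $e\notin I$, then (H2) gives $e=d$ and forbids $e$ to be adjacent to the other end, which is $j$ or $k$. Hence $e\in I$, so $e=j$ and $uj$ is marked at $C'$.

It now suffices to find an edge of $\rho$ marked at $C$. Then all of them are marked by (M1), and separating the nodes in $I$ from those in $uJ$ witnesses $\sigma\in E$. We are done if $C'=C$. Otherwise, $C$ and $C'$ differ in a direction that is a bit, and there are two cases.

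- The head $k$ is a bit $m$. Then $W\subseteq JB$, so $d$ is a control and $C'=Cm$. The edge marked at $C'$ must be $uj$. By (M1), it is marked at $C$.
- The head $k$ is a control. Then $d$ is a bit outside $W'$. So $\rho$ is a wire block, $d=m$, the set $C'$ is outside the range, and $uj$ is marked at $C'$. The other end of $\tau$ is $m$ or $k$. Either way, $jm$ is marked at $C'\setminus m$, directly or by (M3). By (M2), $uj$ is marked at $C$.

By Steps 3 and 4, on each cube $N$ coincides with $E$ or with a single $\Sigma_\rho$. Hence $N$ is a gaussoid.

*Step 5: condition (R3).* Let $(k,B,K)$ come from $\rho=(u,I,J)$, and let $\tau=\langle ij|S\rangle\in N$ with $i\in D\subseteq ijS$. Both $u$ and $k$ occur in $\tau$.

Suppose that $\tau\in\Sigma_{\rho'}$. If $k$ is a control, it is two levels deeper than $u$, so $\rho'=\rho$ by (H1). If $k$ is a bit, then $\rho'$ is a wire block of the wire of $u$. Since $k$ occurs in no square of the earlier blocks of that wire, again $\rho'=\rho$. The ends of $\tau$ thus lie in $JB$, so $i=k$ and $j\in B$. Each $l\in S\setminus A$ is a head, so $\langle lj|S\setminus l\rangle\in\Sigma_\rho$, as required.

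Suppose that $\tau\in E$. Write $S=CT$ as in Step 2, and take a split witnessing $\tau$. The side not containing $u$ lies within $I$. Indeed, if $k\notin C$, then $k$ is on the side of $u$, and their common neighbors lie in $I$, both by (H2). If $k\in C$, then $\rho=(u,v,m)$, and $uv$ is the only edge at $u$ that can be marked at $C$. The end on the side within $I$ is not in $D$, so it is $j$. In particular, $j\in B$.

A control $l\in S\setminus A$ lies on the side of $i$. Deleting $i$ from the split shows that $\langle jl|S\setminus l\rangle\in E$.

A bit in $S\setminus A$ can only be the bit $m$ of a wire block $\rho=(u,v,k)$, with $C$ outside its range. Then $j=v$ is alone on its side. So $v$ is joined by edges marked at $C$ to all of $iT$, which includes $u$ and, unless $k=m$, also $k$. By (M3), $vm$ is marked at $C\setminus m$. By (M2), so is $vp$ for each $p\in T$. Hence $\langle jm|S\setminus m\rangle\in E$.

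This proves (R3), and Theorem 7(b) applies. ■

We can now prove the main result.

**Theorem 11** *Given a graph $G$ and disjoint sets $X,Y,Z$, deciding whether $X\not\perp Y|Z$ holds in every WT graphoid with MUI map $G$ is coNEXP-complete under polynomial-time reductions. The same holds for WTC graphoids. Hardness holds already for $Z=\emptyset$, and for every class between the WTC graphoids and the WT graphoids.*

**Proof** A model over $n$ nodes has at most $4^n$ statements. To certify that a dependence is not shared, guess a model and check its properties, its MUI map and the statement in time $2^{O(n)}$. So both problems are in coNEXP.

Given a DQBF, construct the gate system of Lemma 8 and then $G$, $X$ and $Y$. If the DQBF is true, Lemma 10 gives a WTC graphoid with MUI map $G$ and $X\perp Y|\emptyset$. If it is false, Lemma 9 shows that every WT graphoid with MUI map $G$ has $X\not\perp Y|\emptyset$. ■

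**Corollary 12** *For WT graphoids and for WTC graphoids, recognizing the shared dependencies is neither in NP nor in coNP. Moreover, there is an $\varepsilon>0$ such that no sound and strongly complete criterion can be evaluated in time $O(2^{n^\varepsilon})$ on graphs with $n$ nodes.*

**Proof** The time hierarchy theorems give $\mathrm{NP}\ne\mathrm{NEXP}$, and a language in EXP that cannot be decided in time $O(2^n)$ (Arora and Barak, 2009). Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership in NP would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$, and hence $\mathrm{NEXP}\subseteq\mathrm{EXP}\subseteq\mathrm{coNEXP}\subseteq\mathrm{NP}$. Finally, the language above reduces to our problem with $O(n^c)$ nodes for some $c$, so any $\varepsilon<1/c$ will do. ■

## 8. Discussion

We have determined what it takes to read every dependence that follows from a MUI map and the WT graphoid properties. The criterion *con* suffices when the marginalized nodes are pairwise non-adjacent. In general, the problem is coNEXP-complete. In particular, no criterion that asks for a path, a subgraph or any other polynomially checkable witness can be sound and strongly complete. Corollary 6 shows that weak transitivity is the source of the difficulty.

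The result also explains why the derivations of Peña et al. (2009) cannot simply be completed by further rules. Their rules replace each disjunctive conclusion by a single one. For any finite list of rule schemes that derive one dependence or independence from several others, the closure can be computed in time $2^{O(n)}$. Unless $\mathrm{EXP}=\mathrm{NEXP}$, every sound list of this kind therefore misses some shared dependence. This remains true if one may assume $X\perp Y|Z$ and derive a contradiction, as in Example 1.

Like Peña et al. (2009), we have taken graphoids to be abstract independence models. Every shared dependence holds in every distribution that is a WT graphoid with the given MUI map. However, we do not claim that the models of Theorem 4 and Lemma 10 are induced by distributions. Our completeness and hardness results therefore do not automatically carry over to narrower families such as the regular Gaussians.
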